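# Relaxation and Crystallization in Planar Optimal Control by $H^1$-Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal control of the obstacle problem for the Laplacian in a planar domain is considered, with an $H_0^1$-obstacle as control, a quadratic tracking cost and a bounded source of arbitrary sign. The infimum is shown to equal the minimum of an explicit convex problem, and it need not be attained. Three regularizations with a length scale $\varepsilon$ are studied: the constraint of Ito and Kunisch, an $H^2$ penalty, and piecewise linear obstacles. Under a regularity condition on the convex solution, their optimal values have the same explicit correction of order $|\log\varepsilon|^{-2}$. Under this condition the optimal contact forces also form triangular lattices wherever the relaxed force has a positive $C^2$ density although state and obstacle are apart. The lower bound on the values needs no regularity condition. The sharp constant and the lattice statement use a recent theorem on Gaussian minorants.

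**Keywords** Control of variational inequalities, relaxation, microstructure, triangular lattice.

## 1 Introduction

We study how well a membrane can be steered by the choice of an obstacle of finite Dirichlet energy, and what the best obstacles look like. Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain and put
$$V=H_0^1(\Omega),\qquad H=L^2(\Omega),\qquad |v|_V=|\nabla v|_{L^2}.$$
We write $(\cdot,\cdot)$ for the inner product of $H$ and $\langle\cdot,\cdot\rangle$ for the pairing of $V^*$ and $V$. Nonnegative elements of $V^*$ are identified with Radon measures, and elements of $V$ with their quasi-continuous representatives.

Fix $f\in L^\infty(\Omega)$, $y_d\in H$ and $\alpha>0$. The state $y=y(\psi)\in V$ of an obstacle $\psi\in V$, and its contact force $\lambda$, are determined by
$$y\le\psi,\qquad \lambda=f+\Delta y\ge0,\qquad \langle\lambda,\psi-y\rangle=0. \tag{1.1}$$
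With $J(y,\psi)=\frac12|y-y_d|_H^2+\frac\alpha2|\psi|_V^2$ and $\hat J(\psi)=J(y(\psi),\psi)$, the control problem is
$$(P)\qquad m=\inf\{\hat J(\psi):\psi\in V\}.$$

The map $\psi\mapsto y(\psi)$ is not weakly continuous, so $(P)$ is usually replaced by a problem with more compactness. We let $(P_\varepsilon)$ stand for any one of the following.

- **(I)** Minimize $\hat J(\psi)$ over $\psi\in V$ with $f+\Delta\psi\le\bar\lambda$, where $\bar\lambda=\varepsilon^{-2}$.
- **(II)** Minimize $\hat J(\psi)+\varepsilon^2|\Delta\psi|_H^2$ over $\psi\in V$ with $\Delta\psi\in H$.
- **(III)** Minimize $\hat J(\psi)$ over the continuous piecewise linear $\psi\in V$ on a triangulation of mesh size $\varepsilon$. Here $\Omega$ is a convex polygon, and the triangulations are shape regular and quasi-uniform.

Problem (I) has a solution by [IK, Theorem 2.2 and Remark 1.1], and (II) and (III) have solutions by compactness. We denote the optimal value by $m_\varepsilon$, an arbitrary global solution by $\psi_\varepsilon$, and its state and contact force by $y_\varepsilon$ and $\lambda_\varepsilon$.

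Let us comment on earlier work. For $f=0$, Adams, Lenhart and Yong [ALY] showed that $(P)$ has a unique solution, which coincides with its state. Sources obeying sign conditions are treated in [AL], and in our convention the same conclusion holds for $f\ge0$. General sources are handled in [BL] and [G] by passing to $H^2$-obstacles. Ito and Kunisch [IK] retain the $H^1$ cost and obtain existence and an optimality system by imposing the constraint in (I). The bound $\bar\lambda$ stays fixed in their analysis and is omitted in most of their computations. This leaves the question of how the solutions depend on it and what remains when it is removed. To our knowledge this has not been answered.

Finely distributed contact has been known to change the limit equation since the work of Cioranescu and Murat [CM]. This mechanism is used in shape optimization in [BD] and for normal cones to complementarity sets in [HW]. In [S] obstacles are controlled on a prescribed periodic perforation. In the present paper no pattern is prescribed, and the optimization selects one.

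We now outline the approach and state the main result. The limit problem is
$$(\bar P)\quad\begin{cases}\min\ F(y,\psi)=J(y,\psi)+2\alpha\langle f+\Delta y,\psi-y\rangle\\ \text{over }(y,\psi)\in V\times V\text{ with } y\le\psi,\quad f+\Delta y\ge0.\end{cases}$$
With the weight $2\alpha$ this problem is strictly convex. Let $(y^*,\psi^*)$ be its solution and put
$$u^*=\psi^*-y^*,\qquad \lambda^*=f+\Delta y^*,\qquad \Sigma=\operatorname{supp}\lambda^*.$$
The force $\lambda^*$ may act where $u^*>0$. Let $\Omega_0$ be the largest open subset of $\Omega$ on which $\lambda^*$ has a positive $C^2$ density $\rho$ and $u^*$ is continuous and positive.

On $\Omega_0$ an obstacle must bridge the gap $u^*$ by thin spikes. A spike of width $\varepsilon$ can do so at optimal cost only if it carries a force of at least about $qu^*$, where
$$q=\frac{2\pi}{|\log\varepsilon|}. \tag{1.2}$$
Thus $\lambda^*$ has to be approximated by point forces of a prescribed minimal size. This produces an error of order $q^2$ and determines the arrangement of the spikes.

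For the upper bound we assume:

**(R)** The function $y^*$ is Hölder continuous on $\bar\Omega$, and the set $\Gamma=(\Sigma\cap\{u^*>0\})\setminus\Omega_0$ has upper box dimension less than $2$.

By Theorem 2.1 below, $u^*$ is then Hölder continuous too. Condition (R) allows free boundaries and forces concentrated on curves. It does not restrict the shape of $\{u^*=0\}$.

Let $\Lambda$ be the triangular lattice with cell area $1$. Its dual $\Lambda^*$ is a rotation of $\Lambda$. We set
$$L=\sum_{k\ge0}\big((3k+1)^{-2}-(3k+2)^{-2}\big),\qquad \kappa=\frac{3L}{32}=0.0732\ldots$$
For $x\in\Omega_0$ put $\Lambda_x=\sqrt{u^*(x)/\rho(x)}\,\Lambda$. Let $\mathcal T(x)$ be the set of measures $u^*(x)\sum_{p\in\Lambda'}\delta_p$, where $\Lambda'$ is a rotation of $\Lambda_x$.

The blow-up of a measure $\mu$ at $x$ is $\mu^x(E)=q^{-1}\mu(x+\sqrt q\,E)$. Finally, $\mathrm d_R(\nu,\nu')$ is the supremum of $\int\varphi\,d(\nu-\nu')$ over $1$-Lipschitz functions $\varphi$ supported in the disc $\bar B_R$.

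**Theorem 1.1** *Let $(P_\varepsilon)$ be any of* (I)–(III), *and let $\varepsilon\to0$.*

(a) *We have $m_\varepsilon\to m=F(y^*,\psi^*)$ and*
$$\liminf\ |\log\varepsilon|^2(m_\varepsilon-m)\ge\kappa\int_{\Omega_0}(\psi^*-y^*)^2\,dx.$$

(b) *If* (R) *holds, then*
$$m_\varepsilon=m+\frac{\kappa}{|\log\varepsilon|^2}\int_{\Omega_0}(\psi^*-y^*)^2\,dx+o\big(|\log\varepsilon|^{-2}\big). \tag{1.3}$$

(c) *If* (R) *holds, then for every compact $K\subset\Omega_0$ and all $R,\theta>0$,*
$$\lambda_\varepsilon\big(\{x\in K:\ \mathrm d_R(\lambda_\varepsilon^x,\mathcal T(x))\ge\theta\}\big)\to0.$$

Thus, under (R), the contact force seen from a typical contact point in $\Omega_0$ is asymptotically a triangular lattice of equal point forces. Section 6 shows that for every source that is negative on a set of positive measure there are targets for which (R) holds and $\Omega_0\ne\emptyset$.

Besides standard tools we use one recent result. The Fourier transform is $\hat b(p)=\int b(x)e^{-2\pi ix\cdot p}dx$.

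**Theorem A** (OpenAI [O, Theorem 1.2]) *For every $a>0$ there is a real radial Schwartz function $b$ on $\mathbb R^2$ with $b(x)\le e^{-\pi a|x|^2}$ and $\hat b\ge0$ everywhere. Equality holds in the first inequality on $\Lambda\setminus\{0\}$ and in the second on $\Lambda^*\setminus\{0\}$.*

We apply it through the linear programming bound of Cohn and Kumar [CK] and a heat kernel representation as in [PS]. Uniqueness of the triangular lattice for point configurations is studied in [FP] and [MS]. Here the existence of point forces, their number and their size all have to be derived from the control problem.

**Remark 1.1** Theorem A is taken from a preprint. Without it, our proofs still give the upper bound in (1.3), and they give (a) with $1/16$ in place of $\kappa$; see Remark 3.1. We do not prove that (R) holds for all data. We also do not treat the general operators and free boundary values of $\psi$ admitted in [IK]. In (III) only the obstacle is discretized.

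## 2 Relaxation and asymptotic behavior of minimizing sequences

Let $G=(-\Delta)^{-1}$ with Dirichlet conditions, acting on $V^*$ and on finite measures. It maps $H$ continuously into a Hölder space on $\bar\Omega$; see [T]. From (1.1) we have the standard estimate $|y(\psi)-y(\psi')|_V\le|\psi-\psi'|_V$, so $\hat J$ is Lipschitz on bounded sets.

To a pair $(y,\psi)\in V\times V$ we associate
$$u=\psi-y,\qquad z=y-u,\qquad \lambda=f+\Delta y.$$
Since $\langle\lambda,u\rangle=(f,u)-(\nabla y,\nabla u)$, polarization gives
$$F(y,\psi)=\tfrac12|y-y_d|_H^2+\tfrac\alpha2|z|_V^2+2\alpha(f,u). \tag{2.1}$$

**Theorem 2.1** (a) *Problem $(\bar P)$ has a unique solution. Among feasible pairs it is characterized by*
$$\begin{aligned}\xi&:=2f+\Delta z^*\ge0,&\langle\xi,u^*\rangle&=0,\\ \eta&:=G(y_d-y^*)-\alpha z^*\ge0,&\langle\lambda^*,\eta\rangle&=0.\end{aligned} \tag{2.2}$$
*For every $(y,\psi)\in V\times V$,*
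$$F(y,\psi)-F(y^*,\psi^*)=\tfrac12|y-y^*|_H^2+\tfrac\alpha2|z-z^*|_V^2+\alpha\langle\xi,u\rangle+\langle\lambda,\eta\rangle. \tag{2.3}$$

(b) *We have $\Delta z^*,\Delta\eta\in H$. In particular $z^*$ and $\eta$ are Hölder continuous on $\bar\Omega$, and $\eta=0$ on $\Sigma$. For $s>0$,*
$$\int_{\{u^*<s\}}|\nabla u^*|^2dx+\int\min(u^*,s)\,d\lambda^*\le s|f|_{L^1}. \tag{2.4}$$
*Consequently $\lambda^*(\{u^*>0\})\le|f|_{L^1}$.*

*Proof.* (a) By (2.1), $F$ is continuous and strictly convex. On the feasible set $F\ge J$, so a bound on $F$ bounds $\psi$ in $V$ and $y$ in $H$. Then (2.1) bounds $z$ in $V$. This gives existence and uniqueness.

In the variables $(\lambda,u)\in V^*\times V$ the feasible set is the product of the positive cones, and the partial derivatives of $F$ are $\eta$ and $\alpha\xi$. This gives (2.2). Identity (2.3) is the Taylor expansion of the quadratic $F$.

(b) With $g=y^*-y_d+2\alpha f\in H$ we have
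$$\Delta u^*=\lambda^*+f-\xi,\qquad \Delta\eta=g-\alpha\xi. \tag{2.5}$$
Let $w$ be $u^*$ or $\eta$, and let $0\le\varphi\in C_c^\infty(\Omega)$. Then
$$\langle\Delta w,\varphi(1-w/t)^+\rangle\ge-\int(1-w/t)^+\nabla w\cdot\nabla\varphi\,dx\to0\qquad(t\downarrow0).$$
Hence the measure $\Delta w$ is nonnegative on $\{w=0\}$.

It follows that $\alpha\xi\le g$ on $\{\eta=0\}$. On $\{u^*=0,\ \eta>0\}$ the measure $\lambda^*$ vanishes, so $\xi\le f$ there. As $\xi$ is carried by $\{u^*=0\}$, we get $0\le\xi\le|f|+|g|/\alpha$, and the regularity assertions follow.

Finally, test the first equation in (2.5) with $\min(u^*,s)$ to obtain (2.4). Divide by $s$ and let $s\downarrow0$ for the last claim. □

The next lemma turns point forces into obstacles of finite energy.

**Lemma 2.2** *Let $z\in V$ with $h=f+\Delta z\in H$. Let $0\le\mu\in V^*$, and let $\nu$ be a finite sum of positive point masses in $\Omega$. Put*
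$$v=G(h-\mu-\nu),\qquad u=v^+,\qquad y=z+u,\qquad \psi=z+2u.$$
*Then $u\in V$, and $\Delta u$ is a measure of total variation at most $2|h|_{L^1}$. Moreover*
$$\hat J(\psi)^{1/2}\le F(y,\psi)^{1/2}+C\big(|h1_{\{v<0\}}|_{V^*}+\langle\mu,u\rangle^{1/2}\big), \tag{2.6}$$
*where $C$ depends only on $\Omega$.*

*Proof.* Spread each point mass uniformly over a small disc. This leaves $G\nu$ unchanged outside the discs. If the discs are small enough, both potentials exceed $\sup Gh$ inside them. So $v^+$ and $\{v<0\}$ are unchanged, and we may assume $v\in V$ and $\langle\nu,u\rangle=0$.

Since $\Delta v\ge-h$, Kato's inequality for $v+t$, with $t\downarrow0$, gives $\lambda'=\Delta u+h1_{\{v\ge0\}}\ge0$. The functions $\varphi_k=\min(kG1,1)\in V$ are superharmonic and increase to $1$. Thus $\langle\Delta u,\varphi_k\rangle\le0$, which yields $\lambda'(\Omega)\le|h|_{L^1}$. This proves the bound on $\Delta u$.

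With $e=h1_{\{v<0\}}$ we have $\lambda=f+\Delta y=\lambda'+e$ and
$$\langle\lambda',u\rangle=\langle\lambda,u\rangle=(h,u)-(\nabla v,\nabla u)=\langle\mu,u\rangle\ge0.$$
In particular $J(y,\psi)\le F(y,\psi)$. Let $\hat y=y(\psi)$, with associated $\hat u$ and $\hat\lambda$. Then
$$|y-\hat y|_V^2=\langle\lambda-\hat\lambda,u-\hat u\rangle\le\langle\mu,u\rangle+|e|_{V^*}|y-\hat y|_V.$$
Since $J^{1/2}$ is Lipschitz with respect to $y\in H$, (2.6) follows. □

**Theorem 2.3** *We have $m=F(y^*,\psi^*)=\lim m_\varepsilon$. Every minimizing sequence $\psi_k$ of $(P)$ satisfies*
$$y(\psi_k)\to y^*\text{ in }H,\qquad \psi_k\rightharpoonup\psi^*\text{ in }V,\qquad |\psi_k-\psi^*|_V^2\to4\langle\lambda^*,u^*\rangle.$$
*Hence $(P)$ has a solution if and only if $\langle\lambda^*,u^*\rangle=0$, and then $\psi^*$ is the only one.*

*Proof.* Since $\hat J(\psi)=F(y(\psi),\psi)$, we have $m\ge F(y^*,\psi^*)$.

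For the converse it suffices, by density in the two positive cones, to prove $m\le F(y,\psi)$ when $0\le\lambda\in C_c^\infty(\Omega)$ and $u=u_0+tG1$ with $0\le u_0\in C_c^\infty(\Omega)$ and $t>0$. Choose finite sums $\nu_k$ of positive point masses in $\operatorname{supp}\lambda$ that converge weakly to $\lambda$. Apply Lemma 2.2 with $z=y-u$ and $\mu=0$. Then
$$v_k=u+G(\lambda-\nu_k)\to u\quad\text{in }H.$$
Since $u>0$ in $\Omega$, the area of $\{v_k<0\}$ tends to zero. For fixed $z$, (2.1) is continuous with respect to $u\in H$. So (2.6) gives $m\le F(y,\psi)$.

The convergence $m_\varepsilon\to m$ follows from the continuity of $\hat J$ and the density of $C_c^\infty(\Omega)$ in $V$, together with interpolation in case (III).

For a minimizing sequence, (2.3) gives $y(\psi_k)\to y^*$ in $H$ and $z_k\to z^*$ in $V$. Therefore the bounded sequence $\psi_k=2y(\psi_k)-z_k$ converges weakly to $\psi^*$. Comparing the values gives $|\psi_k|_V^2\to|\psi^*|_V^2+4\langle\lambda^*,u^*\rangle$, and the remaining claims follow. □

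## 3 Proof of Theorem 1.1 (a)

In Sections 3–5 we omit the stars, so that $y,\psi,u,z,\lambda$ refer to the solution of $(\bar P)$. We write $[w]_r(x)$ for the mean of $w$ over $B_r(x)$.

Let $\Phi=-\frac1{2\pi}\log|\cdot|$, $\Phi_r=[\Phi]_r$ and $\Phi_0=\Phi$. Then $\Phi_r$ decreases with $r$ and equals $\Phi$ outside $B_r$, while
$$\Phi_r(x)=\tfrac1{2\pi}\log\tfrac1r+\tfrac1{4\pi}\big(1-|x|^2/r^2\big)\quad\text{in }B_r.$$
Moreover
$$[w]_r-w=(\Phi-\Phi_r)*\Delta w,\qquad |\Phi-\Phi_r|_{L^1}\le Cr^2,\qquad |\Phi-\Phi_r|_{L^2}\le Cr. \tag{3.1}$$

The classical identity $\sum_{(i,j)\ne0}(i^2+ij+j^2)^{-2}=\pi^2L$ gives
$$c_\triangle:=\sum_{p\in\Lambda\setminus\{0\}}(2\pi|p|)^{-4}=\frac{3L}{64\pi^2},\qquad \frac{c_\triangle}2q^2=\frac\kappa{|\log\varepsilon|^2}.$$

It suffices to consider a sequence $\varepsilon\to0$ along which $m_\varepsilon-m\le Cq^2$. By (2.3),
$$\tfrac12|y_\varepsilon-y|_H^2+\tfrac\alpha2|z_\varepsilon-z|_V^2\le m_\varepsilon-m\le Cq^2. \tag{3.2}$$
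The functions $\psi_\varepsilon$ and $y_\varepsilon$ are bounded in $V$. The measures $\lambda_\varepsilon$ are bounded in $V^*$ and converge vaguely to $\lambda$ in $\Omega$.

We first show that the contact force comes in portions of size at least $qu$.

**Lemma 3.1** *Let $K\subset\Omega_0$ be compact and $s=q^{3/4}$. Then*
$$\int_K\big(u(x)-q^{-1}\lambda_\varepsilon(B_s(x))\big)^+d\lambda_\varepsilon(x)\to0.$$

*Proof.* For $r\le\varepsilon$ we have $[\psi_\varepsilon]_r\le\psi_\varepsilon+Cr/\varepsilon$ quasi-everywhere on $K$. This follows from (3.1) in cases (I) and (II), and from the inverse estimate $|\nabla\psi_\varepsilon|_{L^\infty}\le C\varepsilon^{-1}|\psi_\varepsilon|_V$ in case (III).

Take $r=q\varepsilon$. Since $y_\varepsilon\le\psi_\varepsilon$, and $\psi_\varepsilon=z_\varepsilon$ holds $\lambda_\varepsilon$-a.e., we obtain
$$[y_\varepsilon]_r\le z_\varepsilon+Cq\qquad\lambda_\varepsilon\text{-a.e. on }K.$$
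By (3.2), $|[y_\varepsilon-y]_s|\le Cq/s$. Hence $[y_\varepsilon]_s\to y$ uniformly on $K$. Finally,
$$[y_\varepsilon]_s(x)-[y_\varepsilon]_r(x)=(\Phi_r-\Phi_s)*(\lambda_\varepsilon-f)(x)\le\frac{1+o(1)}q\lambda_\varepsilon(B_s(x))+o(1).$$
Together these give, $\lambda_\varepsilon$-a.e. on $K$,
$$u(x)\le\frac{1+o(1)}q\lambda_\varepsilon(B_s(x))+|z_\varepsilon-z|(x)+o(1).$$
The claim follows because $\int|z_\varepsilon-z|\,d\lambda_\varepsilon\le|\lambda_\varepsilon|_{V^*}|z_\varepsilon-z|_V\to0$. □

Let $k_t(x)=(4\pi t)^{-1}e^{-|x|^2/4t}$. Call a finite union of closed squares in $\Omega_0$ a *figure*. Extend $y_\varepsilon-y$ by zero. For a figure $K$ and $\tau>0$ put
$$I_\varepsilon(K,\tau)=\int_K\!\int_Kk_{\tau q}(x-x')\,d\lambda_\varepsilon\,d\lambda_\varepsilon,\qquad D_\varepsilon(\tau)=|\Delta k_{\tau q/2}*(y_\varepsilon-y)|^2_{L^2(\mathbb R^2)}.$$
Plancherel's theorem and (3.2) give
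$$\int_0^\infty\tau D_\varepsilon(\tau)\,d\tau=q^{-2}|y_\varepsilon-y|_H^2,\qquad D_\varepsilon(\tau)\le C\tau^{-2}. \tag{3.3}$$

On $\Omega_0$ define $e_\tau(x)=\rho(x)^2\sum_{p\in\Lambda_x^*\setminus\{0\}}e^{-4\pi^2\tau|p|^2}$. Poisson summation and direct integration give
$$\rho^2+e_\tau=\rho u\sum_{p\in\Lambda_x}k_\tau(p),\qquad \int_0^\infty\tau e_\tau\,d\tau=c_\triangle u^2. \tag{3.4}$$

**Lemma 3.2** *For every figure $K$ and $\tau>0$,*
$$\liminf I_\varepsilon(K,\tau)\ge\int_K(\rho^2+e_\tau)\,dx, \tag{3.5}$$
$$\limsup\big(I_\varepsilon(K,\tau)-D_\varepsilon(\tau)\big)\le\int_K\rho^2dx. \tag{3.6}$$

*Proof.* Fix $x_0\in K$. Rescaling Theorem A gives a Schwartz function $b\le k_\tau$ with $\hat b\ge0$, such that $b=k_\tau$ on $\Lambda_{x_0}\setminus\{0\}$ and $\hat b=0$ on $\Lambda_{x_0}^*\setminus\{0\}$. By Poisson summation the continuous function
$$\omega=(k_\tau-b)(0)\,\rho u+\hat b(0)\,\rho^2$$
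equals $\rho^2+e_\tau$ at $x_0$.

Let $Q\subset K$ be a closed square and $\mu_\varepsilon=\lambda_\varepsilon|_Q$. Then $\mu_\varepsilon\to\rho1_Q\,dx$ weakly. In $I_\varepsilon(Q,\tau)$ write $k_{\tau q}=q^{-1}k_\tau(\cdot/\sqrt q)$ and split $k_\tau=b+(k_\tau-b)$.

The first part contributes $\int\hat b(\sqrt q\,p)|\hat\mu_\varepsilon(p)|^2dp$. By Fatou's lemma its lower limit is at least $\hat b(0)\int_Q\rho^2$.

In the second part the kernel is nonnegative, and we keep only the pairs with $|x-x'|<q^{3/4}$. Lemma 3.1, applied on compact subsets of the interior of $Q$, bounds the lower limit from below by $(k_\tau-b)(0)\int_Q\rho u$.

Thus $\liminf I_\varepsilon(Q,\tau)\ge\int_Q\omega$. Given $\theta>0$, compactness of $K$ shows that
$$\liminf I_\varepsilon(Q,\tau)\ge\int_Q(\rho^2+e_\tau-\theta)\,dx$$
for all sufficiently small squares $Q\subset K$. Since $I_\varepsilon$ is superadditive on disjoint sets, (3.5) follows by exhausting $K$ with disjoint squares.

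For (3.6), take a figure $K'$ with $K$ in its interior, and $0\le\varphi\in C_c^\infty(\Omega_0)$ equal to $1$ near $K'$. Put $a_\varepsilon=k_{\tau q/2}*(\varphi\lambda_\varepsilon)$. By Gaussian decay,
$$\Delta k_{\tau q/2}*(y_\varepsilon-y)=a_\varepsilon-\rho+o(1)\quad\text{uniformly on }K'.$$
Also $\int_{K'}a_\varepsilon\rho\to\int_{K'}\rho^2$. Using $a_\varepsilon\ge k_{\tau q/2}*(\lambda_\varepsilon|_K)$ and the semigroup property, we find
$$D_\varepsilon(\tau)\ge\int_{K'}(a_\varepsilon^2-\rho^2)\,dx-o(1)\ge I_\varepsilon(K,\tau)-\int_{K'}\rho^2dx-o(1).$$
Now let $K'$ decrease to $K$. □

Exhausting $\Omega_0$ by figures, we obtain
$$\liminf D_\varepsilon(\tau)\ge\int_{\Omega_0}e_\tau\,dx\qquad\text{for all }\tau>0. \tag{3.7}$$
Fatou's lemma and (3.2)–(3.4) give
$$\liminf q^{-2}(m_\varepsilon-m)\ge\frac{c_\triangle}2\int_{\Omega_0}u^2dx.$$
Together with Theorem 2.3 this proves (a).

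**Remark 3.1** The choice $b=0$ avoids Theorem A and gives
$$\liminf D_\varepsilon(\tau)\ge\int_{\Omega_0}\Big(\frac{\rho u}{4\pi\tau}-\rho^2\Big)^+dx.$$
Integration against $\tau\,d\tau$ replaces $c_\triangle$ by $1/(32\pi^2)$, and hence $\kappa$ by $1/16$.

## 4 Proof of Theorem 1.1 (b)

Assume (R) and extend $u$ by zero. Let $\gamma$ be a common Hölder exponent of $y$ and $u$. For $0<s\le1$ put $d(s)=c_0s^{1/\gamma}$, with $c_0\le\frac14$ so small that
$$|u(x)-u(x')|\le s/32\quad\text{if }|x-x'|\le d(s).$$
There is $\beta>0$ such that the $t$-neighborhood of $\Gamma$ has area at most $Ct^\beta$ for $t\le1$. Fix a disc $B$ containing the $3$-neighborhood of $\Omega$, and a square of side $\ell_\Omega$ containing $\Omega$.

We shall replace $\lambda$ by point forces of sufficient size. They must lie in $\Sigma$, and the gap must stay zero where $u=0$, because the last two terms of (2.3) are linear.

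The following lemma treats the part of $\lambda$ that is not replaced by a lattice. It borrows partitions of equal mass with matched moments from the approximation of subharmonic functions [Y], [LM], and sampling along the Hilbert curve from [HO].

**Lemma 4.1** *Let $0<s\le1$, $d=d(s)$ and $t>0$. Let $\mu$ be a finite measure on $\Sigma\cap\{u\ge s\}$. Suppose it is carried by finitely many disjoint half-open squares of side $\ell\le\ell_\Omega$ and total area $A$, each of mass at least $t$.*

*Then there is a random finite sum $\nu$ of point masses, with the same total mass as $\mu$, whose atoms have mass at least $t$ and lie in $\Sigma$ within distance $d$ of $\operatorname{supp}\mu$. The potential $W=\Phi*(\nu-\mu)$ satisfies*
$$\mathbb E|W|^2_{L^2(B)}\le Ct^2|\log d|, \tag{4.1}$$
$$\mathbb E|W|^2_{L^2(B)}\le Ct^2(A+\ell^{\beta/2})\qquad\text{if }5\ell\le d, \tag{4.2}$$
$$\operatorname{Prob}\big(|[W]_r(x)|>Cat|\log r|^2\big)\le2r^{a^2}\qquad(x\in B,\ 0<r\le\tfrac14,\ a\ge1). \tag{4.3}$$
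*The constant $C$ does not depend on $s,t,\ell,\mu$.*

*Proof.* The Hilbert curve of a square maps each parameter interval $I\subset[0,\ell^2]$ onto a set of area $|I|$ and diameter at most $5|I|^{1/2}$. Nonoverlapping intervals have images whose intersection is null.

In each square, lift $\mu$ by a Borel right inverse of this curve. Cut the lifted measure into consecutive pieces of equal mass in $[t,2t)$, splitting atoms if necessary. This gives $\mu=\sum\mu_i$, where $\mu_i$ has mass $M_i\in[t,2t)$ and is carried by a compact set $K_i$. The $K_i$ are essentially disjoint, and $\operatorname{diam}K_i\le\ell_i:=5|K_i|^{1/2}$.

If $\ell_i\le d$ and the barycenter of $\mu_i$ lies in $\Sigma$, let $X_i$ be this barycenter. Otherwise draw $X_i$ with law $\mu_i/M_i$, independently of the others. Put $\nu=\sum M_i\delta_{X_i}$. Pieces with $\ell_i=0$ do not contribute to $W$.

Consider first the barycentric pieces. Let $\varphi\in L^2(B)$ and $w=\Phi*\varphi$, so that $|D^2w|_{L^2(\mathbb R^2)}=|\varphi|_{L^2}$. The measure $M_i\delta_{X_i}-\mu_i$ annihilates affine functions. The embedding $W^{2,3/2}\subset L^\infty$ on a disc of radius $\ell_i$ containing $K_i$ therefore gives
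$$\Big|\int w\,d(M_i\delta_{X_i}-\mu_i)\Big|\le Ct\int_{K_i}\big(\mathsf M|D^2w|^{3/2}\big)^{2/3}dx,$$
where $\mathsf M$ is the maximal operator. Since $\mathsf M$ is bounded on $L^{4/3}$, the sum of these terms is at most $CtA^{1/2}|\varphi|_{L^2}$. So the barycentric part of $W$ has norm at most $CtA^{1/2}$ in $L^2(B)$.

The random pieces have independent potentials of mean zero. We have $|\Phi(\cdot-x)-\Phi(\cdot-x')|^2_{L^2(B)}\le C\ell_i^2\log(2+1/\ell_i)$ for $x,x'\in K_i$. Hence the expected squared norm of their sum is at most
$$Ct^2\sum_{i\text{ random}}\ell_i^2\log(2+1/\ell_i).$$
In this sum the terms with $\ell_i>d$ add up to at most $C|\log d|$. There are no such terms if $5\ell\le d$.

If $i$ is random and $\ell_i\le d$, the segment from a point of $\operatorname{supp}\mu_i$ to the barycenter lies in $\{u>0\}$ and meets $\partial\Sigma$. As $\Omega_0\subset\operatorname{int}\Sigma$, it meets $\Gamma$. So $K_i$ lies within $2\ell_i$ of $\Gamma$. Grouping the $\ell_i$ dyadically, we see that these terms add up to at most $C\ell^{\beta/2}$. This proves (4.1) and (4.2).

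For (4.3), put $b_i=\ell_i/(r+\ell_i+\operatorname{dist}(x,K_i))$. Then
$$\sum b_i^2\le25\int_{\bigcup K_i}(r+|x-x'|)^{-2}dx'\le C|\log r|.$$
The contribution of piece $i$ to $[W]_r(x)=\Phi_r*(\nu-\mu)(x)$ has modulus at most $Ct|\log r|\,b_i$. For a barycentric piece it has modulus at most $Ct|\log r|\,b_i^2$. Indeed, if $b_i\le\frac13$ this follows from Taylor's formula and $|D^k\Phi_r|\le C(r+|\cdot|)^{-k}$ for $k=1,2$. If $b_i>\frac13$ it follows from $|\Phi_r|\le C|\log r|$ on bounded sets.

Thus the barycentric sum is at most $Ct|\log r|^2$. The random sum has independent centered terms whose squared bounds add up to at most $Ct^2|\log r|^3$. Hoeffding's inequality gives (4.3). □

Fix $\theta\in(0,1)$. In what follows, $C$ is independent of $\theta$ and $\varepsilon$, while $O(\cdot)$ and $o(\cdot)$ may depend on $\theta$. All statements are for $\varepsilon$ small in terms of $\theta$. A quantity is *negligible* if it is $O(q^k)$ for every $k$.

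**Step 1. Choice of the point forces.** Choose $s_0\in(0,\theta^3)$ such that $\{u=s_0\}$ has zero area. Put $s_j=2^{-j}s_0$ and $d_j=d(s_j)$, and let $N$ be the first index with $s_N\le q^6$. Write
$$\lambda=\lambda_0+\lambda_1+\dots+\lambda_N+\mu,$$
where $\lambda_0$, $\lambda_j$ and $\mu$ are the restrictions of $\lambda$ to $\{u\ge s_0\}$, $\{s_j\le u<s_{j-1}\}$ and $\{u<s_N\}$.

For $1\le j\le N$ put $t_j=6qs_j$. If $\lambda_j(\Omega)\ge t_j$, obtain $\nu_j$ from Lemma 4.1, applied to $\lambda_j$ with $s=s_j$, $t=t_j$ and a single square. Otherwise put $\nu_j=0$; then (4.1) and (4.3) hold trivially.

For $\lambda_0$ we use lattices. Let $\theta'=\theta d_0s_0^{1/2}$. By (R), the compact set $Z=\Sigma\cap\{u\ge s_0\}$ agrees up to a null set with the open set $\Omega_0\cap\{u>s_0\}$. We can therefore choose finitely many disjoint half-open dyadic squares $Q_n$ with closures in this open set, smaller concentric half-open squares $Q_n'$ with dyadic vertices, and constants $a_n$, such that
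$$(1+\theta)u\le a_n\rho\le(1+2\theta)u\quad\text{on }Q_n$$
and $Z'=Z\setminus\bigcup\operatorname{int}Q_n'$ has area less than $\theta'^2$.

Take smooth functions $0\le\varphi_n\le1$ that are positive exactly in $\operatorname{int}Q_n$ and equal to $1$ on $Q_n'$. Put $g_n=\varphi_n\rho$ and
$$\sigma=\sum_nqa_n\sum_{p\in\sqrt{qa_n}\Lambda}g_n(p)\,\delta_p .$$
Let $\sigma'$ be the restriction of $\sigma$ to $\bigcup Q_n'$. The remainder
$$\mu_0=\lambda_0-\sum_ng_n\,dx+(\sigma-\sigma')$$
is a nonnegative measure on $Z'$.

Fix a dyadic grid of side $\ell$, independent of $\varepsilon$, that subdivides all $Q_n$ and $Q_n'$. Take it so fine that $5\ell\le d_0$, $\ell^{\beta/2}\le\theta'^2$, and the grid squares meeting $Z'$ have total area at most $2\theta'^2$. The $\mu_0$-mass of each grid square either vanishes for all $q$ or has a positive limit. So Lemma 4.1 applies to $\mu_0$ with $s=s_0$ and $t=2q(1+\max u)$. It yields a measure $\nu'$, and we set $\nu_0=\sigma'+\nu'$.

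Let $\nu=\sum_{j=0}^N\nu_j$. Its total mass is bounded by Theorem 2.1 (b). Each of its atoms $x_i$ satisfies
$$x_i\in\Sigma,\qquad u(x_i)\ge s_N/2,\qquad \nu(\{x_i\})\ge(1+\theta)\,q\,u(x_i). \tag{4.4}$$

**Step 2. Estimates for the potentials.** Put $W_j=\Phi*(\nu_j-\lambda_j)$. Then $W_0=U+W'$, where
$$U=\Phi*\Big(\sigma-\sum g_n\,dx\Big),\qquad W'=\Phi*(\nu'-\mu_0).$$
By (4.2), $\mathbb E|W'|_{L^2(B)}\le C\theta'q$.

Let $\Theta_n$ be the $\sqrt{a_n}\Lambda$-periodic function of mean zero with $-\Delta\Theta_n=a_n\sum_{p\in\sqrt{a_n}\Lambda}\delta_p-1$. It has logarithmic singularities, and the mean of $\Theta_n^2$ is $c_\triangle a_n^2$ by Parseval's identity. With $\Theta_n^q=q\Theta_n(\cdot/\sqrt q)$, the product rule gives
$$U=\sum_ng_n\Theta_n^q+\sum_n\Phi*\big(2\operatorname{div}(\Theta_n^q\nabla g_n)-\Theta_n^q\Delta g_n\big).$$
Now $q^{-1}\Theta_n^q\rightharpoonup0$ in $L^4(B)$, and convolution with $\Phi$ or $\nabla\Phi$ is compact from $L^4(B)$ to $C(\bar B)$. So the second sum is $o(q)$ uniformly on $B$. In particular
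$$\limsup q^{-2}|U|_H^2\le(1+2\theta)^2c_\triangle\int_{\Omega_0}u^2dx. \tag{4.5}$$

Next we cut off $W_j$ where $u$ is small. Let $\chi_j\in C_c^\infty(\Omega)$ be the mollification of $\min(1,(8u/s_j-2)^+)$ at scale $d_j$. Then $\chi_j=0$ on $\{u\le s_j/8\}$ and $\chi_j=1$ on $\{u\ge s_j/2\}$. By (2.4), $|\chi_j|_V^2\le C/s_j$. Also $\chi_j=1$ within distance $d_j$ of $\operatorname{supp}(\nu_j+\lambda_j)$. Hence
$$G(\nu_j-\lambda_j)=\chi_jW_j+\zeta_j,\qquad \zeta_j=G(2\nabla\chi_j\cdot\nabla W_j+W_j\Delta\chi_j). \tag{4.6}$$

Fix a smooth $\chi$ that equals $1$ on the $1$-neighborhood of $\Omega$ and is supported in its $2$-neighborhood. In $\Omega$ the function $\zeta_j\in V$ has the same Laplacian as $(\chi-\chi_j)W_j$. Moreover $W_j$ is harmonic near the support of $\chi-\chi_j$. Integration by parts gives
$$|\zeta_j|_V^2\le\int_{\mathbb R^2}\big|\nabla((\chi-\chi_j)W_j)\big|^2dx=\int_{\mathbb R^2}W_j^2\,|\nabla(\chi-\chi_j)|^2dx .$$

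On the support of the last integrand, $W_j=[W_j]_{d_j}$. Thus (4.1) and (4.3) yield
$$\sum_{j=1}^N\mathbb E\big(|\zeta_j|_V+|W_j|_H\big)\le Cq\sum_{j\ge1}s_j^{1/2}|\log d_j|^2\le Cqs_0^{1/3}\le C\theta q.$$
For $j=0$ we have $U=o(q)$ and $|W'|\le Cd_0^{-1}|W'|_{L^2(B)}$ on that support. By the choice of $\theta'$, this gives $\mathbb E|\zeta_0|_V\le C\theta q$.

Let $r_0=\exp(-q^{-1/4})$, which is negligible. The functions $[W_j]_{r_0}$ and $[W']_{r_0}$ have Lipschitz constants at most $C/r_0$. Apply (4.3) with $a=3$ at the $O(r_0^{-4})$ points of an $r_0^2$-net of $B$. Note also that $[U]_{r_0}=O(q|\log r_0|)$ and $N=O(|\log q|)$. With probability $1-o(1)$ we obtain
$$\sup_B|[W_j]_{r_0}|=O(\sqrt q\,s_j)\qquad\text{uniformly for }0\le j\le N. \tag{4.7}$$
Put $\zeta=\sum\zeta_j$. By Markov's inequality we can fix a realization for which (4.7) holds and
$$|\zeta|_V\le C\theta q,\qquad \Big|\sum\chi_jW_j\Big|_H\le|U|_H+C\theta q. \tag{4.8}$$

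**Step 3. The obstacle and its cost.** Apply Lemma 2.2 to $z'=z-\zeta$, $\mu$ and $\nu$. Denote the resulting functions by $h',v,u',y',\psi'$. By (4.6),
$$v=u-\sum\chi_jW_j,\qquad y'-y=-\sum G(\nu_j-\lambda_j)+v^-. \tag{4.9}$$
Since $d_N\ge q^C$, the formula for $\zeta_j$ shows that $|h'|_H+|z'|_{L^\infty}\le q^{-C}$.

For $0<r\le r_0$ put $v_r=u-\sum\chi_j[W_j]_r$, and let $v_0=v$. By (3.1) and the Hölder continuity of $y$,
$$0\le(\Phi-\Phi_r)*(\lambda-\mu)\le Cr^\gamma, \tag{4.10}$$
and this function vanishes where $u<s_N/2$. We also have $\sum s_j\chi_j\le Cu$, and $\chi_j=1$ within distance $r_0$ of $\operatorname{supp}(\nu_j+\lambda_j)$. Therefore (4.7) and (4.10) give
$$v_r=\big(1+O(\sqrt q)\big)u-(\Phi_r-\Phi_{r_0})*\nu,\qquad\text{uniformly for }0\le r\le r_0. \tag{4.11}$$

Take $r=0$. First, $0\le u'\le2u$. Hence $\langle\xi,u'\rangle=0$, and $\langle\mu,u'\rangle\le Cq^6$ by (2.4).

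Second, $v^-\le(\Phi-\Phi_{r_0})*\nu$. The set $\{v<0\}$ is thus covered by at most $q^{-C}$ discs of radius $r_0$. It follows that $|v^-|_H$ is negligible, and so is
$$|h'1_{\{v<0\}}|_{V^*}\le C|h'|_H\,|\{v<0\}|^{1/4}.$$

Third, $\eta=0$ on $\Sigma$. So (4.4) and (4.9) give
$$\langle f+\Delta y',\eta\rangle=(y'-y,\Delta\eta)=(v^-,\Delta\eta),$$
which is negligible as well.

We insert these facts, together with (4.5), (4.6) and (4.8), into (2.3) and (2.6). The result is
$$\limsup q^{-2}\big(\hat J(\psi')-m\big)\le\frac{c_\triangle}2\int_{\Omega_0}u^2dx+C\theta. \tag{4.12}$$
In particular $\psi'$ is bounded in $V$.

**Step 4. Admissibility.** Put $r_1=\varepsilon^{1-\theta/4}$ and $r_2=\varepsilon^{1-\theta/8}$. Then $\varepsilon\ll r_2\ll r_1\ll r_0$. On $\bar B_{r_1}$,
$$\Phi-\Phi_{r_0}\ge\Phi_{r_1}-\Phi_{r_0}\ge q^{-1}\big(1-\theta/4-o(1)\big).$$
On $\bar B_{r_1}(x_i)$ we have $u=(1+o(1))u(x_i)$. Since $(1+\theta)(1-\theta/4)>1$, (4.4) and (4.11) show that $v$ and $v_{r_1}$ are both negative on these discs. Elsewhere $|v-v_{r_1}|\le Cr_1^\gamma$ by (4.10).

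Hence $|u'-v_{r_1}^+|\le Cr_1^\gamma$ everywhere. The function $v_{r_1}-u$ has Lipschitz constant at most $q^{-C}/r_1$. With $u'$ extended by zero, it follows that
$$\omega=\sup\{|u'(x)-u'(x')|:\ |x-x'|\le r_2\}$$
is negligible.

Let $T=(I-r_2^2\Delta)^{-1}$ with Dirichlet conditions, and put $\tilde\psi=T\psi'$. The maximum principle and the spectral theorem give
$$|\Delta\tilde\psi|_{L^\infty}\le2r_2^{-2}|\psi'|_{L^\infty}\le q^{-C}r_2^{-2},\qquad |\Delta\tilde\psi|_H\le r_2^{-1}|\psi'|_V. \tag{4.13}$$

We claim that $|\tilde\psi-\psi'|_V$ is negligible. Recall that $\psi'=z'+2u'$. For the first term, $|Tz'-z'|_V\le r_2|\Delta z'|_H$.

For the second, let $w$ be the mollification of $u'$ at scale $r_2$. Then $|w-u'|\le\omega$ and $r_2^2|\Delta w|\le C\omega$. The maximum principle for $Tu'-w$ gives $|Tu'-u'|_{L^\infty}\le C\omega$. Since $0\le I-T\le I$ on $V$, Lemma 2.2 yields
$$|Tu'-u'|_V^2\le\langle\Delta u',Tu'-u'\rangle\le C|h'|_{L^1}\,\omega.$$
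This proves the claim, so (4.12) also holds for $\tilde\psi$.

By (4.13), $\tilde\psi$ is admissible in (I), and its penalty in (II) is negligible. In (III), $H^2$ regularity on convex polygons shows that its interpolant differs from it in $V$ by at most $C\varepsilon|\Delta\tilde\psi|_H$, which is negligible. In all three cases the right side of (4.12) therefore bounds $\limsup q^{-2}(m_\varepsilon-m)$. Letting $\theta\to0$ and using (a), we obtain (1.3).

## 5 Proof of Theorem 1.1 (c)

Fix a closed square $Q\subset\Omega_0$ and put $\mu_\varepsilon=\lambda_\varepsilon|_Q$. For each $R$, the blow-ups $\lambda_\varepsilon^x$ and $\mu_\varepsilon^x$ agree on $\bar B_R$, except for $x$ in a boundary layer whose $\mu_\varepsilon$-measure tends to zero. So it suffices to prove the assertion for $\mu_\varepsilon$, along a subsequence of an arbitrary sequence $\varepsilon\to0$. By (b), the results of Section 3 apply.

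**Step 1. The distribution of distances.** Let $\Pi_\varepsilon$ be the image of $q^{-1}\mu_\varepsilon\otimes\mu_\varepsilon$ under the map $(x,x')\mapsto(x,|x'-x|/\sqrt q)$. Regarding $k_\tau$ as a function of the radius, we have $\int k_\tau\,d\Pi_\varepsilon=I_\varepsilon(Q,\tau)$. This is bounded for each $\tau$ by (3.3) and (3.6).

Pass to a subsequence along which $\Pi_\varepsilon\to\Pi$ vaguely on $Q\times[0,\infty)$. Since $k_\tau/k_{2\tau}$ vanishes at infinity, $k_\tau\Pi_\varepsilon\to k_\tau\Pi$ without loss of mass.

By (b), (3.2)–(3.4) and Fatou's lemma, (3.7) is an equality between finite numbers for a.e. $\tau$. Fix such a $\tau$, and let $K$ be a figure disjoint from $Q$. Apply (3.6) to $Q\cup K$ and (3.5) to $K$, and let $K$ exhaust $\Omega_0\setminus Q$. This gives
$$\int k_\tau\,d\Pi\le\int_Q(\rho^2+e_\tau)\,dx.$$
On the other hand, (3.5) on closed subsquares shows that the first marginal of $k_\tau\Pi$ dominates $(\rho^2+e_\tau)\,dx$. So these two measures coincide for a.e. $\tau$. By (3.4) and uniqueness of Laplace transforms,
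$$\Pi=\rho(x)u(x)\,dx\ \sum_{p\in\Lambda_x}\delta_{|p|}. \tag{5.1}$$

**Step 2. Uniform integrability.** Let $a(x)$ be the minimal distance of $\Lambda_x$. Put $a_0=\frac12\min_Qa$ and $n_\varepsilon(x)=\mu_\varepsilon^x(\bar B_{a_0})$. By (5.1), $\int(n_\varepsilon-u)\,d\mu_\varepsilon\to0$. With Lemma 3.1 this gives $\int|n_\varepsilon-u|\,d\mu_\varepsilon\to0$.

Divide the plane into squares $S$ of diameter $a_0\sqrt q$. Then $\mu_\varepsilon(S)\le qn_\varepsilon(x)$ for $x\in S$. For a Borel set $E$, the Cauchy–Schwarz inequality gives
$$\begin{aligned}\int_E\mu_\varepsilon^x(B_R)\,d\mu_\varepsilon&\le\frac{C_R}q\Big(\sum_S\mu_\varepsilon(E\cap S)^2\Big)^{1/2}\Big(\sum_S\mu_\varepsilon(S)^2\Big)^{1/2}\\&\le C_R\Big(\int_En_\varepsilon\,d\mu_\varepsilon\Big)^{1/2}.\end{aligned}$$
Hence, for each $R$, the functions $x\mapsto\mu_\varepsilon^x(B_R)$ are uniformly integrable with respect to $\mu_\varepsilon$.

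**Step 3. The limit configurations.** Let $\mathcal P_\varepsilon$ be the image of $\mu_\varepsilon$ under $x\mapsto(x,\mu_\varepsilon^x)$, where Radon measures carry the vague topology. By Step 2 these measures are tight. A further subsequence converges weakly to some $\mathcal P$, whose first marginal is $\rho1_Q\,dx$.

Consider the measure $\nu(dp)\,\mathcal P(dx,d\nu)$. By Step 2 we can pass to the limit in integrals of bounded continuous functions of $(x,\nu,p)$ with bounded support in $p$. This has two consequences.

(i) The image of this measure under $(x,\nu,p)\mapsto(x,|p|)$ is $\Pi$.

(ii) The measure is invariant under $(x,\nu,p)\mapsto(x,\nu(p+\cdot),-p)$. Indeed, before the limit this map corresponds to exchanging the two variables of $\mu_\varepsilon\otimes\mu_\varepsilon$, up to a displacement of $x$ by $\sqrt q\,p$.

By (ii), every property that holds for $\mathcal P$-a.e. $(x,\nu)$ also holds almost surely for $(x,\nu(p+\cdot))$ at $\nu$-a.e. $p$.

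For $t>0$ the set $\{(x,\nu):\nu(\bar B_t)\ge u(x)-t\}$ is closed. By Lemma 3.1 the $\mathcal P_\varepsilon$-measure of its complement tends to zero. Therefore $\nu(\{0\})\ge u(x)$ almost surely. By (i) and (5.1), equality holds almost surely, and $\nu$ has no mass in $\{0<|p|<a(x)\}$. Applying (ii), we find that almost surely
$$\nu=u(x)\sum_{p\in X}\delta_p,$$
where $0\in X$ and distinct points of $X$ have distance at least $a(x)$.

Such a set has at most six points on the circle $|p|=a(x)$, and six points there form a regular hexagon. By (i) and (5.1),
$$\int\nu(\{|p|=a(x)\})\,d\mathcal P=6\int u(x)\,d\mathcal P.$$
So there are exactly six, almost surely.

By (ii), every point of $X$ is surrounded by such a hexagon. The hexagons around adjacent points have the same orientation, so $X$ contains a rotation of $\Lambda_x$. The separation leaves no room for further points. Thus $\nu\in\mathcal T(x)$ almost surely. Since $\mathrm d_R(\nu,\mathcal T(x))$ is continuous in $(x,\nu)$, assertion (c) follows. □

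## 6 Some examples

**Example 1** Let $f\in L^\infty(\Omega)$ be negative on a set of positive measure. Choose a positive $\rho\in C^2(\bar\Omega)$ such that $f+\rho$ has the same property. Put $y^*=G(f-\rho)$, and let $u^*\in V$ solve the obstacle problem
$$u^*\ge0,\qquad \xi=f+\rho-\Delta u^*\ge0,\qquad \langle\xi,u^*\rangle=0.$$
Then $u^*\ne0$, and $\xi\in L^\infty(\Omega)$ by the Lewy–Stampacchia inequality [T].

For the target $y_d=y^*+2\alpha f-\alpha\xi$, system (2.2) holds with $\eta=0$. Here $\Omega_0=\{u^*>0\}$ and $\Gamma=\emptyset$, so (R) holds. Thus $(P)$ has no solution, and the contact forces of $(P_\varepsilon)$ crystallize throughout $\{u^*>0\}$.

**Example 2** Let $\Omega$ be the unit disc and $w=(1-|x|^2)/4$. Take
$$f=-2,\qquad y_d=-3w-4\alpha.$$
Then $y^*=-3w$, $\psi^*=-2w$, $\lambda^*=1$ and $\Omega_0=\Omega$. Since $\int w^2=\pi/48$, the optimal value of the Ito–Kunisch problem (I) is
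$$8\pi\alpha^2+\frac{\pi\alpha}2+\frac{\pi L+o(1)}{128\,(\log\bar\lambda)^2}\qquad\text{as }\bar\lambda\to\infty.$$

Although the data are radial polynomials, no solution is radial when $\bar\lambda$ is large. Indeed, limits of blow-ups of radial measures away from the origin are invariant under all translations in one direction. This is incompatible with Theorem 1.1 (c). By rotation, (I) therefore has a continuum of global solutions for all large $\bar\lambda$.

**Example 3** With $\Omega$, $w$ and $f$ as in Example 2, let $\lambda^*$ be the area measure on $B_{1/2}$ plus $c$ times arc length on $\partial B_{1/2}$. For small $c>0$ the function $u^*=2w-G\lambda^*$ is positive in $\Omega$. Put
$$y^*=u^*-4w,\qquad \eta=(1-|x|^2)\big((|x|^2-\tfrac14)^+\big)^3,\qquad y_d=y^*-4\alpha-\Delta\eta.$$
Then (2.2) holds with $\xi=0$, and (R) holds with $\Omega_0=B_{1/2}$ and $\Gamma=\partial B_{1/2}$. The lattice occupies the inner disc. The force on the free boundary $\Gamma$ enters the second term of (1.3) only through its effect on $u^*$.
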